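\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\UU}{\mathbb U}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}

\title{\bf Linearization-Free Pose Graph Reduction in SLAM via Quaternion Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginalization removes old poses from a pose graph and keeps a summary of their measurements on $k$ keyframes. The standard summaries in simultaneous localization and mapping (SLAM) are built at a linearization point and carry no guarantee away from it. In this paper, we show that the unit quaternion model has a summary which is computed by Gaussian elimination, without any estimate of the poses, and which approximates the exact nonlinear marginal cost globally. For rotations with isotropic weights, a graph with $O(k)$ edges achieves a factor $4$ for all measurements, up to an additive term of the order of the summary's own minimum. For full poses confined to a bounded workspace that contains an optimal map with a margin, the factor is $O(\chi)$, up to an additive term determined by a window around the keyframes. Here $\chi$ is the condition number of the edge information at the scale of the workspace. Both additive terms vanish on noiseless data, and no constant depends on the number $n$ of poses.

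We also prove three lower bounds. Summaries with $\operatorname{poly}(k,\log n)$ bits must lose a factor $\Omega(\chi/\log\chi)$. On noisy data they achieve no finite factor without an additive term. If rotation matrices replace quaternions, a factor $\alpha$ requires $n^{\Omega(1/\alpha)}$ bits on noiseless graphs for which the quaternion model achieves a factor $4$ with $O(\log^3n)$ bits.
\end{abstract}

\section{Introduction}
Simultaneous localization and mapping (SLAM) \cite{cadena} estimates the trajectory of a robot together with a map of its surroundings. In graph-based SLAM, this is done by pose graph optimization (PGO), a non-convex least squares problem with one vertex for each pose and one edge for each relative measurement.

The graph grows for as long as the robot runs, even in a fixed workspace. Filters, fixed-lag smoothers and long-term mapping systems therefore \emph{marginalize}: they delete most poses and retain a summary on a set of keyframes. The object to be summarized is the marginal cost, that is, the least cost of a full trajectory as a function of the keyframe poses. The usual summary is fitted to the Schur complement of a linearization. Once the measurements have been discarded, it cannot be recomputed when a later loop closure moves the keyframes. The choice of linearization points is also a known source of inconsistency \cite{huang}.

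This raises a basic question. Is there a small summary that is accurate at \emph{all} configurations of the keyframes? We show that the answer depends on the representation of rotations. Chen, Cui, Han and Qi \cite{chen} proposed a PGO model based on unit quaternions and the von Mises--Fisher distribution, motivated by its cheap projections and low storage. Their model has such summaries, in the approximate sense stated below. The rotation matrix model does not.

\subsection{Literature Review}
Table \ref{tab} lists the closest reduction methods.

From the side of SLAM, Kretzschmar and Stachniss \cite{kretz}, Carlevaris-Bianco et al.\ \cite{glc} and Mazuran et al.\ \cite{nfr} replace the removed poses by sparse factors that approximate a linearized marginal. Tian and How \cite{tian} use sparsified Schur complements of Laplacians in approximate Newton steps and prove local convergence. Global results for PGO and synchronization \cite{sesync,mcrae,zhao} concern the solution of a given graph, rather than its marginal cost. The quadratic surrogate that we eliminate is known from initialization methods \cite{govindu,fast}. We know of no earlier global error bound for it, or for another small summary, as an approximation of the marginal cost.

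From the side of graph algorithms, quadratic costs without constraints can be reduced exactly. This is Kron reduction for Laplacians \cite{kron}, and it extends to connection Laplacians \cite{kyng}. The result can be sparsified \cite{bss,silva}. For cuts, the analogous question is vertex sparsification \cite{moitra}, where exact summaries can have exponential size \cite{rika}.

Our analysis borrows from the theory of harmonic maps. Hardt and Lin \cite{hl} showed that an extension into a simply connected manifold costs only a constant times the energy of an unconstrained extension. The noiseless case of our rotation bound is a discrete form of their theorem. Our local energy estimate follows Hardt, Kinderlehrer and Lin \cite{hkl} and uses hole filling \cite{widman}. The failure of extension for other targets \cite{bd} and the logarithmic energy of a vortex \cite{bbh} are classical as well. The new points here are arbitrary inconsistent measurements, translations, an error that is local to the keyframes, and lower bounds against all data structures.

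\begin{table}[t]
\centering\footnotesize
\caption{Related reduction methods.}\label{tab}
\begin{tabular}{llc}
\toprule
Paper & Object approximated & Needs a pose estimate\\
\midrule
\cite{kretz,glc,nfr} & Linearized marginal & Yes\\
\cite{tian} & Newton step & Yes\\
\cite{kron,kyng} & Unconstrained quadratic marginal & No\\
This paper & Nonlinear marginal, up to an additive term & No\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
Let $\Delta$ be the marginal cost minus the global optimum. We write every residual as a linear function of a dual quaternion, drop the constraints on the removed poses, and eliminate them. This gives a quadratic form $S$ on the $k$ keyframes. It does not depend on the order of elimination, so errors do not accumulate. Our results are as follows.
\begin{enumerate}
\item[(i)] For rotations with isotropic weights, on every connected graph and for all measurements,
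\[
\sqrt{S}-C\sqrt{\min S}\le\sqrt{\Delta}\le\sqrt{\gamma S}+C\sqrt{\min S},\qquad 2.78<\gamma<3.71,
\]
where $C$ is an absolute constant (Theorem \ref{thm:rot}). No quaternion graph on the keyframes has a better worst-case factor than $\gamma$, and $O(k)$ edges suffice for the factor $4$.

\item[(ii)] For full poses, suppose that an optimal map and the keyframes lie in a ball of radius $\rho$, and confine the removed poses to the ball of radius $3\rho$. Then $S$ approximates $\Delta$ within a factor $O(\chi)$, up to a local additive term (Theorem \ref{thm:pose}). For isotropic precisions $\tau$ of translation and $\kappa$ of rotation, $\chi=\max\{\tau\rho^2/\kappa,\kappa/(\tau\rho^2)\}$.

\item[(iii)] Among summaries with $\operatorname{poly}(k,\log n)$ bits, the factor $O(\chi)$ is optimal up to $\log\chi$ (Theorem \ref{thm:radius}). Some additive term is unavoidable (Proposition \ref{prop:slack}).

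\item[(iv)] For rotation matrices, a factor $\alpha$ requires $n^{\Omega(1/\alpha)}$ bits, even with no noise, no translations and $O(\log^2n)$ keyframes (Theorem \ref{thm:matrix}). This is an exponential separation between the two representations.
\end{enumerate}

Sect.~\ref{sec:pre} collects preliminaries. Sects.~\ref{sec:model} and \ref{sec:alg} present the model and the algorithm. The upper bounds are proved in Sect.~\ref{sec:analysis} and the lower bounds in Sect.~\ref{sec:lower}.

\section{Notation and preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean or Frobenius norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Quaternion and pose}
Let $\HH$ be the quaternions, $\UU$ the unit sphere in $\HH$, and $\mathbb B$ the closed unit ball. The conjugate of $q$ is $q^*$. We identify $\RR^3$ with the pure quaternions, so that $q\in\UU$ acts by $t\mapsto qtq^*$. A pose is a pair $g=(q,t)\in\UU\times\RR^3$. Its dual quaternion form, without the customary factor $1/2$, is
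\[
\hat g=(q,\;tq)\in\HH^2,\qquad
T(g)=\begin{pmatrix}q&tq\\0&q\end{pmatrix},\qquad
T(g)^{-1}=\begin{pmatrix}q^*&-q^*t\\0&q^*\end{pmatrix}.
\]
These matrices act on row vectors from the right. Both have operator norm at most $1+|t|$.

\subsection{Weighted graphs}
Let $(\cV,\cE)$ be a directed graph on $n$ vertices, connected when directions are ignored, with weights $w_e>0$. Parallel edges are allowed. Let $K\subset\cV$ be a set of $k\ge1$ keyframes. An edge is always written $e=(i,j)$, and $\delta_ey=y_j-y_i$. For a family $(a_e)$ we put $\|a\|^2=\sum_ew_e|a_e|^2$. The same sum over the edges that meet a set $U\subset\cV$ is denoted by $\|a\|_U^2$.

For vector-valued data $y_K$ on $K$, let
\[
Q(y_K)=\min\{\|\delta y\|^2:\ y|_K=y_K\}.
\]
The minimizer is the harmonic extension, and it takes values in the convex hull of $y_K$. Moreover, $Q(y_K)=\sum_{\{i,j\}\subset K}c_{ij}|y_i-y_j|^2$ for some $c_{ij}\ge0$ \cite{kron}.

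\begin{lemma}[\cite{bss,silva}]\label{lem:sparse}
Let $B=\sum_lB_l$ be a sum of real positive semidefinite $p\times p$ matrices, and let $0<\epsilon<1$. One can find in polynomial time coefficients $a_l\ge0$, of which $O(p/\epsilon^2)$ are nonzero, such that $B\preceq\sum_la_lB_l\preceq(1+\epsilon)B$.
\end{lemma}

\subsection{Extension into the sphere}
There is no continuous retraction of $\mathbb B$ onto $\UU$, but there is a random one that is Lipschitz in mean square. We obtain an explicit constant from the Gaussian projection used in \cite{briet}.

\begin{lemma}\label{lem:ret}
There is a random map $\Phi:\mathbb B\to\UU$ that fixes $\UU$ pointwise and satisfies
\[
\EE|\Phi(x)-\Phi(y)|^2\le\tfrac{3\pi^2}{8}|x-y|^2\le4|x-y|^2\qquad\text{for all }x,y\in\mathbb B.
\]
\end{lemma}
\begin{proof}
Put $a(x)=\sin(\pi|x|/2)\,x/|x|$ and $b(x)=\cos(\pi|x|/2)$. The map $\iota=(a,b)$ is smooth and $(\pi/2)$-Lipschitz, and $|\iota|=1$. Let $\xi,\zeta$ be independent standard Gaussian vectors in $\HH$, and define
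\[
X(x)=\xi a(x)+\zeta b(x),\qquad \Phi(x)=\frac{\xi^*}{|\xi|}\frac{X(x)}{|X(x)|},
\]
with $\Phi(x)=1$ if $X(x)=0$. Then $\Phi(x)=x$ on $\UU$.

Parametrize the segment from $x$ to $y$ linearly by $[0,1]$. Almost surely $X$ has no zero on it, because the exceptional pairs $(\xi,\zeta)$ form a smooth one-parameter family of four-dimensional subspaces of $\RR^8$. The quaternion $\omega=a^*a'+bb'$ is pure, since $|\iota|=1$. Write $X'=X\omega+Y$, where $Y=\xi(a'-a\omega)+\zeta(b'-b\omega)$. Since $a^*(a'-a\omega)+b(b'-b\omega)=0$, the Gaussian vectors $X$ and $Y$ are independent. Their covariances are $I_4$ and $(|\iota'|^2-|\omega|^2)I_4$. Using $\EE|X|^{-2}=1/2$, we get
\[
\EE|\Phi'|^2=|\omega|^2+3(|\iota'|^2-|\omega|^2)\,\EE|X|^{-2}\le\tfrac32|\iota'|^2\le\tfrac{3\pi^2}8|x-y|^2.
\]
Integrate along the segment and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{definition}\label{def:gamma}
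Let $\gamma$ be the least constant such that, for every weighted graph and every $K$, each $u_K\in\UU^K$ has an extension $u\in\UU^{\cV}$ with $\|\delta u\|^2\le\gamma Q(u_K)$.
\end{definition}

\begin{lemma}\label{lem:gamma}
We have $\pi^2/3-1/2\le\gamma\le3\pi^2/8$.
\end{lemma}
\begin{proof}
For the upper bound, apply $\Phi$ to the harmonic extension. For the lower bound, join a center to $k$ keyframes by paths of $m$ edges, each of weight $m/k$. Giving the center the value $0$ shows that $Q(u_K)\le1$. The best unit extension has energy at most $\pi^2$, so its steps tend to zero as $m\to\infty$. By Cauchy--Schwarz, the lower limit of its energy is then at least $\min_{o\in\UU}k^{-1}\sum_{i\in K}\angle(o,u_i)^2$. Let the $u_i$ equidistribute as $k\to\infty$. The last expression tends to $\frac2\pi\int_0^\pi\theta^2\sin^2\theta\,d\theta=\pi^2/3-1/2$.
\end{proof}

\section{The Marginal Model}\label{sec:model}
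Each edge carries a measurement $g_e=(q_e,t_e)$. For a configuration $g=(q_i,t_i)_{i\in\cV}$, define
\[
r_e=q_j-q_iq_e,\qquad s_e=t_j-t_i-q_it_eq_i^*,\qquad \ell_e(g)=(|r_e|^2+|s_e|^2)^{1/2}.
\]
The model of \cite{chen}, with information matrices that may depend on the edge, minimizes
\begin{equation}\label{eq:model}
F(g)=\sum_{e}f_e(g),\qquad f_e(g)=\|s_e\|_{\Sigma_{1,e}}^2+\|q_j^*q_iq_e-1\|_{\Sigma_{2,e}}^2,
\end{equation}
where $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $F^*$ be its global minimum. As in \cite{chen}, the sign of $q_e$ is part of the data. We make no statistical assumption on the measurements.

\begin{assumption}\label{ass}
There are $\rho>0$, $\chi\ge1$ and weights $w_e>0$ such that:
\begin{enumerate}
\item[(a)] some global minimizer $g^{\rm opt}$ has all its positions in the ball $|t|\le\rho$;
\item[(b)] the eigenvalues of $\rho^2\Sigma_{1,e}\in\RR^{3\times3}$ and $\Sigma_{2,e}\in\RR^{4\times4}$ lie in $[w_e,\chi w_e]$ for every $e$.
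\end{enumerate}
\end{assumption}

From now on the unit of length is chosen so that $\rho=1$. Then
\begin{equation}\label{eq:equiv}
w_e\ell_e(g)^2\le f_e(g)\le\chi w_e\ell_e(g)^2.
\end{equation}
A \emph{query} is a configuration $g_K$ of the keyframes with arbitrary rotations and with positions in the unit ball. Its \emph{marginal cost} is
\[
\Delta(g_K)=\min\{F(g)-F^*:\ g|_K=g_K,\ |t_i|\le3\text{ for all }i\}.
\]
We write $\Delta_\infty$ for the infimum without the bound on the positions. Subtracting $F^*$ matters, because $F^*$ grows with the length of the history and would hide the dependence on $g_K$.

The additive term in our bounds is the following quantity.

\begin{definition}\label{def:sigma}
The local residual is
\[
\sigma=\min_{U,\phi}\Big\{\|\delta\phi\|^2+\sum_{e\text{ meets }U}f_e(g^{\rm opt})\Big\},
\]
where $K\subset U\subset\cV$, and $\phi:\cV\to[0,1]$ equals $1$ on $K$ and $0$ outside $U$.
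\end{definition}

Thus $\sigma$ is the optimal cost inside a window $U$ plus the effective conductance from $K$ to the outside, for the best window. Taking $U=\cV$ gives $\sigma\le F^*$, so $\sigma=0$ on noiseless data. It can be much smaller than $F^*$. Suppose that degrees, weights and the time span of the edges are bounded, that $f_e(g^{\rm opt})\le\epsilon^2\le1$, and that $K$ consists of a bounded number of the latest poses. A window of length $\lceil1/\epsilon\rceil$ then gives $\sigma=O(\epsilon)$ for every $n$.

The \emph{rotation model} is $F(q)=\sum_ew_e|q_j-q_iq_e|^2$. It is the case of \eqref{eq:model} in which $t_e=0$, both information matrices equal $w_eI$, and the queries have zero positions. Here Assumption \ref{ass} always holds with $\chi=1$, and $\Delta=\Delta_\infty$.

\section{Quaternion Gaussian Elimination}\label{sec:alg}
For $x\in(\HH^2)^{\cV}$, put $\lambda_e(x)=x_j-x_iT(g_e)$. This is linear in $x$, and expanding the product gives
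\begin{equation}\label{eq:lift}
\lambda_e(\hat g)=(r_e,\ s_eq_iq_e+t_jr_e).
\end{equation}
Our summary is the quadratic form
\begin{equation}\label{eq:S}
S(x_K)=\min\{\|\lambda(x)\|^2:\ x|_K=x_K\},
\end{equation}
and we write $S(g_K)$ for $S(\hat g_K)$. Algorithm \ref{alg} maintains it online. Partial minimizations commute with each other and with the addition of terms in the remaining variables. Hence its state always equals \eqref{eq:S} for the whole history, with $K$ the set of active poses.

\begin{algorithm}[h]
\caption{Quaternion Gaussian elimination.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $S=0$.
\FOR{each event}
\STATE If a pose $v$ is created, add a variable $x_v\in\HH^2$.
\STATE If a measurement $e$ between active poses arrives, add $w_e|x_j-x_iT(g_e)|^2$ to $S$.
\STATE If a pose $v$ is removed, replace $S$ by $\min_{x_v\in\HH^2}S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

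\subsection{Subproblems}\label{sec:sub}
Line 5 is a Schur complement with respect to a real $8\times8$ block. It takes $O(k^2)$ arithmetic operations, and the state consists of $O(k^2)$ numbers.

In the rotation model the second component of $x_i$ can be dropped, and the elimination acts on the graph itself. Two parallel edges merge by
\[
c_1|x-ya_1|^2+c_2|x-ya_2|^2=c_3|x-ya_3|^2+(c_1+c_2-c_3)(|x|^2+|y|^2),
\]
where $c_3a_3=c_1a_1+c_2a_2$, $c_3\ge0$ and $a_1,a_2,a_3\in\UU$. If the neighbors of a vertex predict the values $y_l=x_la_l$, then with $W=\mu+\sum_lc_l$,
\[
\min_{x}\Big\{\mu|x|^2+\sum_lc_l|x-y_l|^2\Big\}=\sum_{l<m}\frac{c_lc_m}{W}|y_l-y_m|^2+\sum_l\frac{\mu c_l}{W}|y_l|^2.
\]
Consequently, on $\UU^K$ the summary is the cost of a rotation graph on $K$ plus a nonnegative constant.

\section{Error Analysis}\label{sec:analysis}
We first show that a configuration with small excess cost has small cost near the keyframes, however large its total cost is (Sect.~\ref{sec:local}). We then deduce the bounds for poses and for rotations.

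\subsection{Local Energy Estimate}\label{sec:local}
Fix any reference configuration $g^\circ$ with positions in the unit ball, and put $\ell_e^\circ=\ell_e(g^\circ)$. The \emph{relative coordinates} of a configuration $g$ are
\[
h_i=(u_i,b_i),\qquad u_i=q_i(q_i^\circ)^*,\qquad b_i=t_i-u_it_i^\circ u_i^*.
\]
They determine $g$, and the reference has the constant coordinates $h^\circ=(1,0)$.

\begin{lemma}\label{lem:rel}
For every $g$ and $e$, we have $|\ell_e(g)-\ell_e^\circ|\le3|\delta_eh|$ and $|\delta_eh|\le3(\ell_e(g)+\ell_e^\circ)$.
\end{lemma}
\begin{proof}
Substitution gives $(r_e,s_e)=(u_ir_e^\circ,\,u_is_e^\circ u_i^*)+V$, where
\[
V=\big((\delta_eu)q_j^\circ,\ \delta_eb\big)+\big(0,\ u_jt_j^\circ u_j^*-u_it_j^\circ u_i^*\big).
\]
The first term of $V$ has norm $|\delta_eh|$. The second has norm at most $2|\delta_eu|\le2\min\{|\delta_eh|,|V|\}$. Hence $|V|\le3|\delta_eh|$ and $|\delta_eh|\le3|V|$, and the triangle inequality gives both claims.
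\end{proof}

\begin{lemma}\label{lem:local}
Let $g$ have positions in the ball of radius $3$, and let $\phi:\cV\to[0,1]$. Put $\cE_s=\{e:\max(\phi_i,\phi_j)>s\}$ and $B=\|\delta\phi\|^2+\sum_{e\in\cE_0}f_e(g^\circ)$. Under \eqref{eq:equiv},
\[
\sum_{e\in\cE_{1/2}}f_e(g)\le F(g)-F^*+C\chi^3B.
\]
\end{lemma}
\begin{proof}
Given $\theta:\cV\to[0,1]$, form $h^\circ+(1-\theta)(h-h^\circ)$ and apply $\Phi$ to its first component. The result is the relative coordinate vector of a random configuration $g^\theta$. It equals $g$ where $\theta=0$ and $g^\circ$ where $\theta=1$. Since $|b_i|\le4$, the coordinates of both $g$ and $g^\theta$ are within distance $5$ of $h^\circ$. Lemmas \ref{lem:ret} and \ref{lem:rel} give
\[
(\EE\,\ell_e(g^\theta)^2)^{1/2}\le\ell_e^\circ+6(|\delta_eh|+5|\delta_e\theta|)\le19\ell_e^\circ+18\ell_e(g)+30|\delta_e\theta|,
\]
and also $\ell_e(g^\theta)\le\ell_e^\circ+30$. Thus, for some $\beta=C\chi\ge2$,
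\begin{align}
\EE f_e(g^\theta)&\le\beta\big(f_e(g)+f_e(g^\circ)+w_e|\delta_e\theta|^2\big),\label{eq:glue1}\\
f_e(g^\theta)&\le\beta\big(f_e(g^\circ)+w_e\big).\label{eq:glue2}
\end{align}

Let $I(s)=\sum_{e\in\cE_s}f_e(g)$ and $D=F(g)-F^*$. For $0\le s<s+2\eta\le1/2$, take $\theta=\min\{1,(\phi-s)_+/\eta\}$. Edges outside $\cE_s$ keep their cost. On $\cE_s\setminus\cE_{s+2\eta}$ we use \eqref{eq:glue1}. An edge of $\cE_{s+2\eta}$ either has $\theta=1$ at both ends and costs $f_e(g^\circ)$, or has $|\delta_e\phi|\ge\eta$, in which case we use \eqref{eq:glue2}. Summing yields
\[
F^*\le\EE F(g^\theta)\le F(g)-I(s)+\beta\big(I(s)-I(s+2\eta)\big)+\beta B/\eta^2,
\]
or equivalently,
\begin{equation}\label{eq:hole}
I(s+2\eta)-D\le(1-1/\beta)\,(I(s)-D)+B/\eta^2.
\end{equation}
Put $\mu=1-1/(4\beta)$, $\eta_l=\mu^l/(16\beta)$, $s_0=1/2$ and $s_{l+1}=s_l-2\eta_l$. Then $s_l$ decreases to $0$, and $(1-1/\beta)/\mu^2\le1-1/(2\beta)$. Since $I$ is bounded, iterating \eqref{eq:hole} gives
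\[
I(1/2)-D\le B\sum_{l\ge0}(1-1/\beta)^l\eta_l^{-2}\le512\beta^3B.\qedhere
\]
\end{proof}

\subsection{Full Poses}
We now take $g^\circ=g^{\rm opt}$ and let $U,\phi$ attain the minimum in Definition \ref{def:sigma}. Then $\|\delta\phi\|$ and $\|\ell^\circ\|_U$ are at most $\sqrt\sigma$.

\begin{lemma}\label{lem:SQ}
For every query,
\[
\sqrt{S(g_K)}\le6\sqrt{Q(h_K)}+15\sqrt\sigma,\qquad \sqrt{Q(h_K)}\le6\sqrt{S(g_K)}+117\sqrt\sigma.
\]
\end{lemma}
\begin{proof}
Let $Z_i=T(g_i^\circ)$ and write $x_i=y_iZ_i$. Then
\begin{equation}\label{eq:gauge}
\lambda_e(x)=(\delta_ey)Z_j+y_i\big(Z_j-Z_iT(g_e)\big).
\end{equation}
By \eqref{eq:lift}, the last matrix has operator norm at most $2|r_e^\circ|+|s_e^\circ|\le3\ell_e^\circ$. Therefore
\begin{equation}\label{eq:xy}
|\lambda_e(x)|\le2|\delta_ey|+3|y_i|\ell_e^\circ,\qquad |\delta_ey|\le2|\lambda_e(x)|+6|y_i|\ell_e^\circ.
\end{equation}
The condition $x|_K=\hat g_K$ becomes $y_i=\hat h_i=(u_i,b_iu_i)$ on $K$. There $|b_i|\le2$, so $|\hat h_i|\le3$. The identity $b_ju_j-b_iu_i=(b_j-b_i)u_j+b_i(u_j-u_i)$ shows that $|\hat h_j-\hat h_i|$ and $|h_j-h_i|$ are within a factor $3$ of each other. Since $c_{ij}\ge0$, so are $\sqrt{Q(\hat h_K)}$ and $\sqrt{Q(h_K)}$.

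Let $y$ be the harmonic extension of $\hat h_K$, so that $|y_i|\le3$. Applying \eqref{eq:xy} to $\phi y$ gives
\[
\sqrt{S(g_K)}\le2\big(\|\delta y\|+3\|\delta\phi\|\big)+9\|\ell^\circ\|_U,
\]
which proves the first inequality.

For the second, let $x$ attain \eqref{eq:S}, let $y_i=x_iZ_i^{-1}$, and let $\Pi$ be the projection onto the ball of radius $3$. We have $|\Pi y_j-\Pi y_i|\le\min\{1,6/|y_i|\}\,|\delta_ey|$, so \eqref{eq:xy} gives $|\delta_e\Pi y|\le2|\lambda_e(x)|+36\ell_e^\circ$. The function $\phi\,\Pi y$ extends $\hat h_K$ and vanishes outside $U$. Hence
\[
\sqrt{Q(\hat h_K)}\le\|\delta\Pi y\|_U+3\|\delta\phi\|\le2\sqrt{S(g_K)}+39\sqrt\sigma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pose}
Under Assumption \ref{ass}, every query satisfies
\[
\tfrac14\sqrt{S(g_K)}-C\sqrt{\chi^3\sigma}\ \le\ \sqrt{\Delta(g_K)}\ \le\ 36\sqrt{\chi S(g_K)}+C\sqrt{\chi\sigma}.
\]
The upper bound also holds for $\Delta_\infty$, and $S(g_K)\le C(\Delta_\infty(g_K)+F^*)$.
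\end{theorem}
\begin{proof}
Let $y$ be the harmonic extension of $h_K$. Form $h^\circ+\phi(y-h^\circ)$ and apply $\Phi$ to its first component. The corresponding random configuration $g$ extends the query, has positions in the ball of radius $3$, and equals $g^\circ$ outside $U$. Thus $\Delta(g_K)\le\chi\,\EE\|\ell(g)\|_U^2$. Since $|y_i-h^\circ|\le3$, Lemmas \ref{lem:ret} and \ref{lem:rel} give
\[
\sqrt{\Delta(g_K)/\chi}\le\|\ell^\circ\|_U+6\big(\|\delta y\|+3\|\delta\phi\|\big)\le6\sqrt{Q(h_K)}+19\sqrt\sigma.
\]
The upper bound now follows from Lemma \ref{lem:SQ}.

For the lower bound, let $g$ attain $\Delta(g_K)$ and put $\psi=(2\phi-1)_+$. Then $\psi\hat g$ is feasible in \eqref{eq:S}, and
\begin{equation}\label{eq:cut}
\lambda_e(\psi\hat g)=\psi_i\lambda_e(\hat g)+(\delta_e\psi)\hat g_j.
\end{equation}
The first term vanishes outside $\cE_{1/2}$. Also $|\lambda_e(\hat g)|\le4\ell_e(g)$ by \eqref{eq:lift}, and $|\hat g_j|\le4$. Lemma \ref{lem:local} applies with $B\le\sigma$ and yields
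\[
\sqrt{S(g_K)}\le4\big(\Delta(g_K)+C\chi^3\sigma\big)^{1/2}+8\sqrt\sigma.
\]

Finally, $\Delta_\infty\le\Delta$. For an arbitrary extension $g$, Lemma \ref{lem:rel} gives $\sqrt{Q(h_K)}\le\|\delta h\|\le6\sqrt{F(g)}$. The last claim follows from Lemma \ref{lem:SQ} and $\sigma\le F^*$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Under Assumption \ref{ass}, there is a pose graph on $K$ with $O(k)$ edges whose cost $F'$ satisfies $c(S+\sigma)\le F'+\sigma\le C(S+\sigma)$ at every query.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:sparse}, choose $O(k)$ weights $c'_{ij}$ whose Laplacian form lies between $Q$ and $2Q$. Let $g'$ minimize $S$ over the queries; this is a non-convex problem in $k$ poses. Give the chosen edges the relative poses of $g'$ as measurements, and put $F'=\sum c'_{ij}\ell_{ij}^2$, so that $F'(g')=0$.

Lemma \ref{lem:SQ} gives $S(g')\le S(g_K^\circ)\le225\sigma$, and then $Q(h')\le C\sigma$ for the relative coordinates $h'$ of $g'$. Lemma \ref{lem:rel}, applied to $g'$ on the new graph, shows that $F'(g_K^\circ)\le C\sigma$. Applied to an arbitrary query, it shows that $F'+\sigma$ and $Q(h_K)+\sigma$ are within an absolute factor. Lemma \ref{lem:SQ} completes the proof.
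\end{proof}

\begin{remark}
The bounds survive any later loop closure. Let $H\ge0$ be the cost of future measurements as a function of the keyframes, and let $\bar g$ minimize $S+H$ over the queries. Theorem \ref{thm:pose} gives $(\Delta+H)(\bar g)\le C\chi\inf(\Delta+H)+C\chi^4\sigma$.
\end{remark}

\subsection{Rotations}
In the rotation model the factor is optimal, and the additive term is determined by the summary. Put $S^*=\min_{\UU^K}S$.

\begin{theorem}\label{thm:rot}
The following statements hold for the rotation model.
\begin{enumerate}
\item[(a)] For every connected graph and all measurements, $S^*/2\le\sigma\le CS^*$, and every $q_K\in\UU^K$ satisfies
\[
\sqrt{S(q_K)}-C\sqrt{S^*}\le\sqrt{\Delta(q_K)}\le\sqrt{\gamma S(q_K)}+C\sqrt{S^*}.
\]
\item[(b)] With polynomially many arithmetic operations, one can compute a function $F'$, which is the cost of a rotation graph on $K$ with $O(k)$ edges plus a constant, such that $F'-CS^*\le\Delta\le4F'+CS^*$.
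\item[(c)] For each $1\le\alpha<\gamma$ there is a noiseless graph for which no rotation graph cost on $K$ plus a constant satisfies $F'\le\Delta\le\alpha F'$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The competitor $\phi q^{\rm opt}$ in \eqref{eq:S} gives $S^*\le2\sigma$. Conversely, let $x\in\HH^{\cV}$ be unit on $K$ with $\|\lambda(x)\|^2=S^*$. Put $q_i'=x_i/|x_i|$, with $q_i'=1$ if $x_i=0$. Then
\[
\big||x_j|-|x_i|\big|\le|\lambda_e(x)|,\qquad \max(|x_i|,|x_j|)\,|q_j'-q_i'q_e|\le2|\lambda_e(x)|.
\]
Apply Lemma \ref{lem:local} to $q^{\rm opt}$, with reference $q'$ and cutoff $\min\{1,(2|x|-1/2)_+\}$. Here $B\le4S^*+64S^*$, so the optimal cost on the edges meeting $U'=\{i:|x_i|>1/2\}$ is at most $CS^*$. The function $\min\{1,(2|x|-1)_+\}$ is admissible for the window $U'$ and has energy at most $4S^*$. Hence $\sigma\le CS^*$.

Return to the reference $q^\circ=q^{\rm opt}$. For the lower bound, use \eqref{eq:cut} with $|\lambda_e(q)|=\ell_e(q)$ and $|q_j|=1$. It gives $\sqrt S\le(\Delta+C\sigma)^{1/2}+2\sqrt\sigma$.

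For the upper bound, let $x$ attain $S(q_K)$. Projection onto $\mathbb B$ increases no $|\lambda_e|$, so we may assume $|x_i|\le1$. Put $y_i=x_i(q_i^\circ)^*$. As in \eqref{eq:gauge}, $|\delta_ey|\le|\lambda_e(x)|+\ell_e^\circ$. Therefore $y'=1+\phi(y-1)$ satisfies $\|\delta y'\|\le\sqrt{S(q_K)}+3\sqrt\sigma$. It is unit on $K\cup(\cV\setminus U)$. By Definition \ref{def:gamma}, some $u\in\UU^{\cV}$ agrees with $y'$ on this set and has $\|\delta u\|\le\sqrt\gamma\,\|\delta y'\|$. The configuration $uq^\circ$ extends $q_K$ and equals $q^\circ$ outside $U$. Hence $\sqrt{\Delta(q_K)}\le\|\delta u\|+\|\ell^\circ\|_U$, as required.

(b) Apply Lemma \ref{lem:sparse}, with $p=4k$, to the edge terms obtained in Sect.~\ref{sec:sub}. For fixed $\epsilon>0$, part (a) gives $(1-\epsilon)S-O(S^*)\le\Delta\le(\gamma+\epsilon)S+O(S^*)$. Since $\gamma<4$, a small $\epsilon$ and a rescaling prove the claim.

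(c) Take a graph with all $q_e=1$, and suppose that $F'\le\Delta\le\alpha F'$. Here $\Delta$ is invariant under $q_K\mapsto q_Ka$ for $a\in\UU$. We may therefore average $F'$ over a uniform $a$. The average of $aa_ea^*$ is $\operatorname{Re}a_e$, so the averaged function is $\sum c'_{ij}|q_i-q_j|^2$ plus a constant, with real $c'_{ij}$. The constant is zero because $\Delta(1,\dots,1)=0$.

For $v\in\RR^K$, harmonic extension of the angles gives $\Delta(e^{\epsilon v\mathbf i})\le\epsilon^2Q(v)$. Letting $\epsilon\to0$ shows that $\sum c'_{ij}(v_i-v_j)^2\le Q(v)$. Applying this to each of the four coordinates gives $\Delta\le\alpha Q$ on $\UU^K$. By Definition \ref{def:gamma}, this fails for some graph.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, a summary may be any data structure.

\begin{definition}
An $\alpha$-summary for a family of graphs with the same keyframes encodes each graph by a bit string of a fixed length. From this string and any query, a decoder of unlimited computing power must return a number $D$ with $D\le\Delta\le\alpha D$.
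\end{definition}

The graphs in Sects.~\ref{sec:radius} and \ref{sec:matrix} are noiseless, so $F^*=0$ and the additive term plays no role.

\subsection{Parity networks}
Fix integers $\alpha,d\ge1$, and put $N=2^d$ and $\nu=16(320\alpha+1)d$. Choose $v_1,\dots,v_N\in\mathbb F_2^\nu$ such that the sum over any nonempty set of at most $320\alpha+1$ indices has at least $\nu/4$ nonzero coordinates. Random vectors work, since by Hoeffding's inequality the probability of failure is at most $N^{320\alpha+1}e^{-\nu/8}<1$.

A \emph{wire} will carry one bit. There are $N$ special wires, called \emph{selectors}, and $\nu$ copies of the complete binary tree with $N$ leaves, called \emph{lanes}. In lane $l$, leaf $a$ carries selector $a$ if $v_a(l)=1$, and the constant $0$ otherwise. Each inner node has its own wire and a \emph{gate}. The gate asks that this wire be the sum modulo $2$ of the two children.

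Query $a$ prescribes the value $v_a(l)$ at the root of each lane $l$. Its \emph{standard solution} switches on selector $a$ and, in each lane with $v_a(l)=1$, the $d$ wires above leaf $a$. We will realize this network twice, with costs of the form
\begin{equation}\label{eq:family}
F_\cA=\sum_{b=1}^N\mu_bG_b+\sum_{l=1}^\nu L_l,\qquad
\mu_b=\begin{cases}\nu d,&b\in\cA,\\320\alpha\nu d+1,&b\notin\cA.\end{cases}
\end{equation}
Here $\cA\subset\{1,\dots,N\}$, and the selector costs $G_b\ge0$ and lane costs $L_l\ge0$ do not depend on $\cA$.

\begin{lemma}\label{lem:net}
Suppose that $\min F_\cA=0$ and that the following statements hold for every $a$.
\begin{enumerate}
\item[(a)] Query $a$ has an admissible extension with $G_a\le80$, $G_b=0$ for $b\ne a$, and $L_l\le240d$ for all $l$.
\item[(b)] For every extension of query $a$ with all $G_b\le320\alpha$, there are bits $y_b$, equal to $0$ whenever $G_b<1$, such that $v_a(l)=\sum_by_bv_b(l)$ in every lane with $L_l\le1600\alpha d$.
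\end{enumerate}
Then every $\alpha$-summary for the family \eqref{eq:family} has at least $N$ bits.
\end{lemma}
\begin{proof}
Put $H=320\nu d$. If $a\in\cA$, query $a$ has marginal cost at most $H$. Suppose that $a\notin\cA$ and that some extension costs at most $\alpha H$. Then $\sum_bG_b\le320\alpha$ and $G_a<1$. So at most $320\alpha$ of the bits $y_b$ equal $1$, and $y_a=0$. At most $\nu/5$ lanes have $L_l>1600\alpha d$. Hence $v_a+\sum_by_bv_b$ has at most $\nu/5$ nonzero coordinates, a contradiction. The decoder therefore returns $D\le H$ exactly when $a\in\cA$, and the string determines $\cA$.
\end{proof}

\subsection{Large workspaces}\label{sec:radius}
\begin{theorem}\label{thm:radius}
Let $\alpha,d\ge1$ be integers and $\chi\ge C\alpha d$. There is a family of noiseless quaternion pose graphs satisfying Assumption \ref{ass}, with $k\le C\alpha d$ and $n\le C\alpha d\,2^d$, for which every $\alpha$-summary has at least $2^d$ bits. Consequently, summaries with $\operatorname{poly}(k,\log n)$ bits have worst-case factor $\Omega(\chi/\log\chi)$, with a constant depending on the polynomial.
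\end{theorem}
\begin{proof}
We describe a rest configuration in which all quaternions equal $1$, and take its relative poses as the measurements. We use $\Sigma_{1,e}=\chi w_eI$ and $\Sigma_{2,e}=w_eI$.

Four keyframes, the \emph{pins}, rest at $0$ and at the coordinate vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Color the tree with $\{1,2,3\}$ so that each inner node and its two children have distinct colors, and use this coloring in all lanes. A wire of color $p$ is a pose resting at $\mathbf e_p$, and a constant leaf of color $p$ is the pin $\mathbf e_p$. For each of the three pins $P\ne\mathbf e_p$, the wire has a \emph{bar}. This is a pose resting at $P$, with outgoing edges to that pin and to the wire. A gate is a pose resting at $0$, with outgoing edges to the pin $0$, to its own wire and to its two children.

Let $G_b$ be the cost, at unit weight, of the bars of selector $b$. Let $L_l$ be the cost, at unit weight, of the gates and the remaining bars in lane $l$. The root wires are the other keyframes. Query $a$ leaves the pins at rest and moves root $l$, of color $p$, to $(-1)^{v_a(l)}\mathbf e_p$. All its quaternions equal $1$.

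To verify (a), move each wire that is on in the standard solution to $-\mathbf e_p$. Its distances to its three pins do not change, so its bars can rotate to follow it. A gate with two wires on follows them by a half-turn. All translation residuals vanish, and each affected edge has rotation cost at most $4$. Thus $G_a\le24$ and $L_l\le40d$.

To verify (b), consider the selectors and a lane with $L_l\le1600\alpha d$. All their translation residuals are at most $\eta=(1600\alpha d/\chi)^{1/2}$, which is below any given absolute constant if $C$ is large. The position $t$ of a wire of color $p$ satisfies $|t|=1+O(\eta)$ and $|t-\mathbf e_{p'}|=\sqrt2+O(\eta)$ for $p'\ne p$. Hence $t=(-1)^y\mathbf e_p+O(\eta)$ for a unique bit $y$. The rotation matrix of a gate is within $O(\eta)$ of the diagonal matrix of its three signs. Its determinant is $1$, so the gate is satisfied. Finally, if $y_b=1$, the bar of selector $b$ at the pin $0$ nearly reverses $\mathbf e_p$. Its quaternion then has $|\operatorname{Re}q|\le1/2$, so $G_b\ge|q-1|^2\ge1$.

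Lemma \ref{lem:net} applies, with $k=\nu+4$ and $n=O(\nu N)$. For the last claim, take $d$ to be a large multiple of $\log\chi$, rounded up, and $\alpha=\lfloor\chi/(Cd)\rfloor$.
\end{proof}

\subsection{Rotation matrices}\label{sec:matrix}
Consider the matrix model with identity measurements, $F(R)=\sum_ew_e|R_j-R_i|^2$ with $R_i\in SO(3)$. Its marginal cost $\Delta$ is defined as before.

A matrix at distance less than $1$ from $SO(3)$ lies in the group $GL^+(3)$ of matrices with positive determinant. This group has fundamental group $\mathbb Z_2$. A closed sequence of rotations with steps shorter than $1$ therefore has a \emph{parity}, namely the class of its linear interpolation. The next lemma is a form of the logarithmic vortex estimate \cite{bbh}.

\begin{lemma}\label{lem:vortex}
There is an absolute constant $C_0$ with the following property. Let $J\ge1$ and $m\ge e^{C_0J}$. If $R:\{0,\dots,m\}^2\to SO(3)$ satisfies
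\[
\sum_{\text{inner edges}}|\delta_eR|^2+m\sum_{\text{boundary edges}}|\delta_eR|^2\le J,
\]
then the boundary loop is even.
\end{lemma}
\begin{proof}
We may assume $\sqrt{J/m}\le1/4$. Identify the grid with $\Omega=[-\frac12,\frac12]^2$, and let $u$ be the bilinear interpolation of $R$. Extend $u$ outside $\Omega$ to be constant along rays. Multiply it by a smooth cutoff equal to $1$ on $3\Omega$ and $0$ outside $4\Omega$. Since $\int_{\partial\Omega}|u'|^2\le J$, we have
\[
|u|\le\sqrt3,\qquad\int_{\RR^2}|\nabla u|^2\le CJ,\qquad\int_{3\Omega}\operatorname{dist}(u,SO(3))^2\le CJ/m.
\]
On $3\Omega\setminus\Omega$, we also have $|u(x)-u(y)|\le C\sqrt{J|x-y|}$ and $\operatorname{dist}(u,SO(3))\le1/4$.

Let $u_t$ be the average of $u$ over discs of radius $t$. For $t\le c/J$, we have $|u_t-u|\le1/4$ on $\partial(2\Omega)$. The restriction of $u_t$ to this curve is then homotopic in $GL^+(3)$ to the boundary loop.

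Suppose that the loop is odd. Then $u_t$ is singular at some point of $2\Omega$. As $u_t$ is $(C/t)$-Lipschitz, its distance from $SO(3)$ is at least $1/2$ on a disc of radius $ct$. Hence
\[
\|u-u_t\|_{L^2}\ge ct\qquad\text{for }C\sqrt{J/m}\le t\le c/J.
\]
The Fourier multiplier of $u\mapsto u-u_t$ is bounded by $C\min\{1,t^2|\xi|^2\}$. Plancherel's theorem gives
\[
\int_0^\infty\|u-u_t\|_{L^2}^2\,\frac{dt}{t^3}\le C\int|\nabla u|^2\le CJ.
\]
The last two displays imply $\log m\le CJ$, which is false for large $C_0$.
\end{proof}

\begin{theorem}\label{thm:matrix}
Let $\alpha,d\ge1$ be integers. There is a family of graphs with identity measurements and integer weights, with $k\le C(\alpha d)^2$ and with order and total weight at most $2^{C\alpha d}$, for which every $\alpha$-summary of the $SO(3)$ model has at least $2^d$ bits. In particular, for $\alpha\le c\log n$, graphs with at most $n$ vertices and $O(\log^2n)$ keyframes require $n^{c/\alpha}$ bits. The same holds for $SO(2)$.
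\end{theorem}
\begin{proof}
Put $J=2500\alpha d$ and $P=100J$, and let $m$ be the least multiple of $P$ with $m\ge e^{C_0J}$. Fix a base vertex $o$. A wire is a closed path of $m$ edges through $o$, with cost $m\sum|\delta_eR|^2$. A constant leaf is the constant path at $o$.

A gate is a copy of the grid $\{0,\dots,m\}^2$ whose inner edges have unit weight. Its bottom, right and top sides are identified with the first child, the second child and its own wire, each in the direction of increasing coordinate. Its left side is collapsed to $o$. Let $G_b$ be the cost of selector $b$, and $L_l$ the cost of the gates and the other wires of lane $l$.

The keyframes are $P$ equally spaced vertices on each root wire, including $o$. Let $\operatorname{Rot}(\theta)$ be the rotation by $\theta$ about a fixed axis. Query $a$ assigns $\operatorname{Rot}(2\pi v_a(l)j/P)$ to the $j$-th keyframe of lane $l$, for $0\le j<P$.

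To verify (a) of Lemma \ref{lem:net}, let a wire with standard value $y$ follow $\operatorname{Rot}(2\pi ys)$ for $0\le s\le1$. In a gate with children $y_1,y_2$ we have $y_1+y_2\le1$. Interpolate the angle bilinearly from the corner values $0,\,2\pi y_1,\,2\pi(y_1+y_2),\,0$, listed counterclockwise from the origin. Since $|\operatorname{Rot}(\theta)-I|^2\le2\theta^2$, an active wire costs at most $8\pi^2<80$ and an active gate at most $16\pi^2<160$. All other costs vanish.

To verify (b), let $y_b$ be the parity of selector $b$. If $G_b<1$, its loop has length less than $1$ by Cauchy--Schwarz. It then lies in a convex subset of $GL^+(3)$, so $y_b=0$. In a lane with $L_l\le1600\alpha d$, every gate together with its boundary costs at most $J$. By Lemma \ref{lem:vortex}, the root has parity $\sum_by_bv_b(l)$.

Between consecutive keyframes, this root wire has length at most $\sqrt{J/P}=1/10$. It thus stays within $1/5$ of the loop $\operatorname{Rot}(2\pi v_a(l)s)$. Linear interpolation is a homotopy between the two loops in $GL^+(3)$, so the root has parity $v_a(l)$.

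Lemma \ref{lem:net} applies, with $k\le\nu P$ and $O(\nu Nm^2)$ vertices and edges. For the statement in terms of $n$, take $d=\lfloor\log_2n/(C\alpha)\rfloor$. The queries and the extensions in (a) lie in $SO(2)$, which gives the planar case.
\end{proof}

\begin{remark}\label{rem:bits}
Suppose that the weights are integers of total $n^{O(1)}$. Then $Q(y)\ge|y_i-y_j|^2/n$ for all $i,j\in K$. The weights of a sparsifier of $Q$ can thus be rounded to multiples of $\epsilon/(nk^2)$ at a loss of $\epsilon Q$, and stored in $O(k\log n)$ bits. In the quaternion rotation model with identity measurements, $Q\le\Delta\le\gamma Q$. On the graphs of Theorem \ref{thm:matrix}, this model therefore has a $4$-summary with $O(\log^3n)$ bits. Likewise, the graphs of Theorem \ref{thm:radius} have an $O(\chi)$-summary with $O(k\log n)$ bits.
\end{remark}

By Theorem \ref{thm:matrix}, matrix summaries with $\operatorname{poly}(k,\log n)$ bits lose a factor $\Omega(\log n/\log\log n)$. For identity measurements this is nearly tight.

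\begin{proposition}
For the $SO(3)$ model with identity measurements and $n\ge2$, we have $Q(R_K)\le\Delta(R_K)\le C(\log n)\,Q(R_K)$.
\end{proposition}
\begin{proof}
The first inequality is immediate. Let $X_i\in\RR^{3\times2}$ be the harmonic extension of the first two columns, and $d_i$ its distance from the orthonormal frames. Put $Y_i=X_i+d_iW$, with $W$ uniform in the unit ball, so that $|\delta_eY|\le2|\delta_eX|$. Let $s_i$ be the least singular value of $Y_i$.

If $d_i\le1/4$, then $s_i\ge1/2$. Otherwise $Y_i$ has bounded density on a bounded set, and $s_i\le s$ forces one column to lie within $\sqrt2s$ of the span of the other. In both cases $\Pr(s_i\le s)\le Cs^2$. So the event $\min_is_i\ge c/\sqrt n$ has probability at least $1/2$, and conditionally on it $\EE s_i^{-2}\le C\log n$.

The polar factors $O_i$ of $Y_i$ satisfy $\langle Y_i,O_i-O_j\rangle\ge s_i|O_i-O_j|^2/2$. Adding the same inequality with $i,j$ exchanged gives $|\delta_eO|\le2|\delta_eY|/s_i$. Complete each $O_i$ to a rotation by the cross product and take expectations.
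\end{proof}

\subsection{The additive term}
\begin{proposition}\label{prop:slack}
For every $d\ge1$ there is a family of noisy quaternion rotation graphs with $k=d+1$ and $n\le k+2^{d+1}$ for which every $\alpha$-summary, for any finite $\alpha$, has at least $2^d-1$ bits.
\end{proposition}
\begin{proof}
Take keyframes $q_0,\dots,q_d$ and a nonempty proper subset $\cA\subset\{\pm1\}^d$. For each $a\in\cA$, add two vertices $x_a,y_a$, and consider
\[
\sum_{a\in\cA}\Big|2d\,q_0+2\sum_{l=1}^da_lq_l-(2d-1)(x_a+y_a)\Big|^2.
\]
On unit quaternions, expanding the squares gives a constant plus a positive combination of terms $|q_j\pm q_i|^2$. This is a rotation model. The vector $(2d-1)(x_a+y_a)$ ranges over the ball of radius $4d-2$. At the query $q_0=1$, $q_l=b_l\in\{\pm1\}$, the number $2d+2\sum_la_lb_l$ equals $4d$ if $a=b$, and lies in $[0,4d-4]$ otherwise. Hence $\Delta=0$ exactly when $b\notin\cA$, and the summary determines $\cA$.
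\end{proof}

\section{Conclusions}
We showed that Gaussian elimination approximates the nonlinear marginal cost of the quaternion model globally, up to a local additive term. The factor is an absolute constant for rotations with isotropic weights. For poses in a bounded workspace it is $O(\chi)$, which is optimal up to $\log\chi$ among summaries of polynomial size. The matrix model has no comparable summary, because loops in $SO(3)$ can store bits.

Two limitations remain. The constants in the additive terms are large and have not been optimized. Also, when a few keyframes lie in a large, noisy and well connected graph, $\sigma$ can be as large as $\Delta$ itself, and the bounds then say little. Proposition \ref{prop:slack} rules out removing this term for arbitrary measurements, but it may be possible to reduce it under random noise.

\end{document}
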